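# Tight Iteration Bounds for the Synthesis of Continuing PCTL Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuing PCTL (CPCTL) is a logic of nested probabilistic safety requirements. Ohlmann, Hamel-De le Court and Belardinelli introduced it together with a value iteration algorithm, CPCTL-VI. On a finite Markov decision process (MDP), the algorithm terminates whenever the specification stays satisfiable after all thresholds are raised by some $\varepsilon>0$. Their proof gives no rate. We determine the worst-case rate.

For a fixed MDP and a fixed formula shape, $O(\varepsilon^{-r}\log(1/\varepsilon))$ iterations suffice, where $r$ counts the alternations from invariants to goals in the nesting of the formula. For every $r\ge1$, we construct an MDP with $2r+5$ states and a formula of alternation $r$, in which only the thresholds depend on $\varepsilon$, that require $\Omega(\varepsilon^{-r}\log(1/\varepsilon))$ iterations. Thus convergence is geometric up to nesting depth two, it can be polynomially slow at depth three, and the worst-case exponent grows linearly with the depth. The lower bound holds for every initialization by deterministic policies. Finally, if the model is extended by one observable bit that the policy may set, the worst-case exponent over all of CPCTL drops to exactly one.

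## 1 Introduction

Value iteration for a safety objective on a fixed finite MDP converges geometrically: precision $\varepsilon$ costs $O(\log(1/\varepsilon))$ iterations [8]. Ohlmann, Hamel-De le Court and Belardinelli [10] extended value iteration to CPCTL, in which safety probabilities are nested and all refer to one policy. Their algorithm searches for a policy that acts freely for $n$ steps and then stays forever in a suitable set of states. Under a generalized Slater assumption, they prove that some finite $n$ works [10, Theorem 4].

We ask how large $n$ must be in terms of the Slater margin $\varepsilon$. The answer depends on a feature specific to CPCTL. Its temporal operator requires an *invariant* to hold until a *goal* releases it. A policy about to endanger an invariant must first make the goal true. That goal can demand another small risk one step later, which forces another release, and so on. In this way a formula can keep a policy randomizing for a long time, even though a perfectly safe cycle is always available. Nesting this mechanism multiplies its duration.

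**Contributions.** All MDPs are finite, and all bounds count iterations rather than arithmetic operations.

1. **An upper bound.** We define the *alternation* $r$ of a formula. Under margin $\varepsilon$, CPCTL-VI stops within $O(\varepsilon^{-r}\log(1/\varepsilon))$ iterations, with an explicit constant that depends on the MDP and the formula shape (Theorem 1).
2. **A matching lower bound.** For every $r\ge1$, this rate is attained on a fixed MDP with transition probabilities in $\{0,\frac12,1\}$, with thresholds affine in $\varepsilon$. Every satisfying policy must still randomize on some history of length $\Omega(\varepsilon^{-r}\log(1/\varepsilon))$ (Theorem 2).
3. **The effect of one observable bit.** On the MDP extended by a flag that the policy controls, $O(\varepsilon^{-1}\log(1/\varepsilon))$ iterations suffice for every alternation, and $\Omega(\varepsilon^{-1})$ can be necessary (Theorem 3).

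Sec. 2 discusses earlier work and Sec. 3 fixes notation. Sec. 4 defines alternation and gives a first slow example. Secs. 5, 6 and 7 present the three theorems, and Sec. 8 concludes. The longer proofs are in the appendices.

## 2 Related Work

**PCTL synthesis.** Policies for PCTL specifications may need both memory and randomization [1]. Synthesis of history-dependent policies is highly undecidable in general [4]. Flat multi-objective queries can be solved by linear programming [7]. The closest work is [10], from which we take the logic, the literal projection and the algorithm. To our knowledge, no rate for CPCTL-VI has been published.

**Rates of value iteration.** Geometric rates are known for reachability in MDPs [8] and for stopping multi-objective stochastic games [6]. The familiar slow examples for MDPs, such as those in [8], are slow because the model grows. The EXPTIME-completeness result of [3] concerns a horizon given in binary.

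For two-player *concurrent* reachability games, Hansen, Ibsen-Jensen and Miltersen [9] show that a fixed game with $m$ actions per player can require $\Omega(\varepsilon^{-(m-1)})$ iterations. Like them, we read $n$ iterations as a problem of horizon $n$, and our ladder with resets resembles their Purgatory games. There, an opponent makes small probabilities necessary. Here there is no opponent, and the formula must both force the small probabilities and prevent the policy from abandoning them.

**Randomized switching.** Switching at a random time to a final behavior, with one bit of stochastically updated memory, is used for multiple mean-payoff objectives in [5]. Theorem 3 adapts this idea to nested formulas.

**Summary.** Table 1 lists the worst-case dependence on $\varepsilon$.

| Class | Iterations |
|---|---|
| CPCTL, previously known | finite [10] |
| Depth at most 2, or only $\mathbf G$ operators | $\Theta(\log(1/\varepsilon))$ |
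| Depth 3 or 4 | $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ |
| Alternation $r$ | $\Theta(\varepsilon^{-r}\log(1/\varepsilon))$ |
| CPCTL with an observable flag | $O(\varepsilon^{-1}\log(1/\varepsilon))$ and $\Omega(\varepsilon^{-1})$ |

*Table 1: Worst-case iterations of CPCTL-VI under margin $\varepsilon$. Constants depend on the MDP and the formula shape, but not on the thresholds.*

## 3 Preliminaries

### 3.1 Stochastic Models

We consider finite labeled MDPs $\mathcal M$ with state set $S$ and initial state $s_0$; see [2] for background. As in [10], a *history* $h$ is a finite sequence of states, and a *policy* maps histories to distributions over actions. The length $|h|$ is the number of transitions. Given a policy, $\Pr_h$ and $\mathbb E_h$ refer to its continuation from $h$. We only consider histories of positive probability.

Let $p_{\min}$ be the least positive transition probability, and put
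$$\rho=p_{\min}^{|S|},\qquad \tau=|S|/\rho .$$
A set $L\subseteq S$ is *sustainable from $s$* if some policy started at $s$ almost surely stays in $L$ forever. The next lemma is standard.

**Lemma 1.** *If $L$ is sustainable from $s$, a deterministic memoryless policy sustains it. Otherwise, under every policy started at $s$, one of the first $|S|$ states lies outside $L$ with probability at least $\rho$. Hence, from any history, the expected number of consecutive states that lie in $L$, but from which $L$ is not sustainable, is at most $\tau$.*

### 3.2 Continuing PCTL

Write $\Lambda\triangleright\Gamma$ for $\Lambda\,\mathbf W\,(\Lambda\wedge\Gamma)$. It holds on a run if the *invariant* $\Lambda$ holds up to and including the first position where the *goal* $\Gamma$ holds, or forever if there is no such position. The syntax of CPCTL is
$$\Phi::=a\mid\neg a\mid\Phi\wedge\Phi\mid\mathbb P_{\ge p}[\Phi\triangleright\Phi].$$
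Formulas are evaluated at histories, under a single policy. We use sets of states as atoms, including $\top=S$ and $\bot=\emptyset$, and write $\mathbf G\Lambda$ for $\Lambda\triangleright\bot$. Thresholds are assumed positive, since an operator with threshold zero can be replaced by $\top$.

A *specification* is a conjunction of probabilistic operators, called its *top-level* operators. This is the input format of CPCTL-VI. Number all operator occurrences $1,\dots,k$, and write
$$\Phi_j=\mathbb P_{\ge p_j}[\varphi_j],\qquad\varphi_j=\Lambda_j\triangleright\Gamma_j .$$
The operators among the conjuncts of $\Lambda_j$ are the *invariant children* of $j$. Those among the conjuncts of $\Gamma_j$ are its *goal children*. The *depth* $d$ is the largest number of operators on a branch of the resulting forest. The *shape* of a formula is the formula without its thresholds.

**Literal projection.** Let $L_j$ be the set of states that satisfy the literal conjuncts of $\Lambda_j$ and lie in $L_i$ for every invariant child $i$ of $j$. Put $L_J=\bigcap_{j\in J}L_j$, with $L_\emptyset=S$. Since $\Phi_j$ implies $\Lambda_j$, induction along invariant children gives two facts [10, Sec. 4.2]:

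- **(L1)** If $\Lambda_j$ holds at $h$, then $h$ ends in $L_j$.
- **(L2)** If the policy stays in $L_j$ forever from $h$, then $\Pr_h(\varphi_j)=1$.

**Margin.** Let $\Phi^{+\varepsilon}$ be obtained by adding $\varepsilon$ to every threshold. The pair $(\mathcal M,\Phi)$ has *margin* $\varepsilon\in(0,1)$ if the raised thresholds are at most one and some policy satisfies $\Phi^{+\varepsilon}$. The generalized Slater assumption of [10] says that some positive margin exists.

### 3.3 The Algorithm

CPCTL-VI stores at each state a set of vectors $\nu\in[0,1]^k$ of *counters*. A pair $(s,\nu)$ *certifies* a conjunction if its literals hold at $s$ and $\nu_j\ge p_j$ for each of its operator conjuncts $j$.

The initial vectors at $s$ are, up to domination, the indicator vectors of the sets $J$ such that $L_J$ is sustainable from $s$. An iteration considers every distribution over the actions at $s$, and every choice of one stored vector $\nu^{s'}$ per successor $s'$. It computes, children first,
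$$\nu_j=\begin{cases}0&\text{if }\Lambda_j\text{ is not certified},\\ 1&\text{if }\Lambda_j\text{ and }\Gamma_j\text{ are certified},\\ \mathbb E[\nu_j^{s'}]&\text{otherwise},\end{cases}\tag{1}$$
and keeps the maximal vectors. The algorithm stops when a vector at $s_0$ certifies $\Phi$. We write $N(\mathcal M,\Phi)$ for the number of iterations.

## 4 Alternation in CPCTL

### 4.1 Definitions and Problem Statement

**Definition 1 (Alternation).** An *alternation* on a branch of the operator forest is a step to an invariant child immediately followed by a step to a goal child. The *alternation of $\Phi$* is the largest number of alternations on a branch.

A formula of depth $d$ has alternation at most $\lfloor(d-1)/2\rfloor$. Formulas whose only temporal operator is $\mathbf G$ have alternation zero, at any depth.

We want to bound $N(\mathcal M,\Phi)$ in terms of the margin and the alternation. For upper bounds we describe the algorithm by finite trees. For lower bounds we use a quantity that does not refer to the algorithm.

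**Definition 2 (Drafts and plans).** A *draft of horizon $n$* consists of a policy, its tree of histories up to a stopping time $\sigma\le n$, and a set $J(h)$ of operators at each leaf $h$. At leaves with $|h|<n$, the set $L_{J(h)}$ must be sustainable from the last state of $h$. A *plan* is a draft in which this holds at all leaves.

The counters are the indicator vector of $J(h)$ at a leaf, and are given by (1) at inner nodes. The draft *certifies* $\Phi$ if its root does.

**Definition 3 (Settling time).** $\mathrm{ST}(\mathcal M,\Phi)$ is the least $n$ such that $\Phi$ is satisfied by a policy that is deterministic on all histories of length at least $n$.

**Lemma 2.** *We have $N(\mathcal M,\Phi)\le n$ if and only if some plan of horizon $n$ certifies $\Phi$. Moreover, $\mathrm{ST}(\mathcal M,\Phi)\le N(\mathcal M,\Phi)$.*

The second statement is essentially the soundness theorem of [10]. Lemmas 1 and 2 are proved in Appendix A.

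### 4.2 Slow Convergence at Depth Three

**Example 1 (A risk that renews itself).** Take a cycle $c_0,c_1,c_2$, with indices modulo 3 and initial state $c_0$, and absorbing states $g,b_0,b_1,b_2$. At $c_i$, the action *stay* leads to $c_{i+1}$. The action *exit* leads to $g$ or $b_i$, each with probability $\frac12$. For $0<\varepsilon\le1/32$, let
$$\begin{aligned}
\Psi_i&=\mathbb P_{\ge2\varepsilon}[\mathbf G\{c_i,c_{i+1},b_{i+1}\}],\\
K_i&=\mathbb P_{\ge1-\varepsilon}[\neg b_i\triangleright(c_i\wedge\Psi_i)],\qquad
U_i=\mathbb P_{\ge1-5\varepsilon}[\neg b_i\triangleright\neg c_i],\\
\Lambda&=\textstyle\bigwedge_{i}(K_i\wedge U_i),\\
\Phi&=\mathbb P_{\ge2\varepsilon}[\mathbf G\{c_0,b_0\}]\wedge\mathbb P_{\ge1/2-\varepsilon}[\mathbf G\Lambda].
\end{aligned}$$
This specification has depth three and alternation one.

Consider the policy that always exits with probability $8\varepsilon$. It satisfies $\Psi_i^{+\varepsilon}$ at $c_i$, because $(1-8\varepsilon)4\varepsilon\ge3\varepsilon$. Hence $\Lambda^{+\varepsilon}$ holds on the cycle and at $g$, and the policy satisfies $\Phi^{+\varepsilon}$.

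Now let a policy satisfy $\Phi$ and be deterministic from time $n$ on. Let $h_t$ be the history that stays on the cycle for $t$ steps, and let $x_t$ be the exit probability at $h_t$. The first conjunct gives $x_0\ge4\varepsilon$.

Suppose that $x_t\ge4\varepsilon$ and that $\Lambda$ holds at $h_t$, which ends in $c_i$. Then $U_i$ gives $x_t\le10\varepsilon$. Since $b_i$ follows with probability at least $2\varepsilon$, the formula $K_i$ can hold only if its goal holds at once. So $\Psi_i$ holds at $h_t$, and $x_{t+1}\ge4\varepsilon$.

As $x_n\in\{0,1\}$, the invariant $\Lambda$ first fails on the cycle at some $h_t$ with $t\le n$. It also fails at every $b_i$. Therefore
$$\tfrac12-\varepsilon\le\Pr(\mathbf G\Lambda)\le\tfrac12\bigl(1-(1-10\varepsilon)^n\bigr).$$
Using $1-x\ge e^{-2x}$ for $0\le x\le\frac12$, we obtain
$$\mathrm{ST}(\mathcal M,\Phi)\ge\frac1{20\varepsilon}\ln\frac1{2\varepsilon}.$$

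## 5 An Upper Bound for CPCTL-VI

We first show that it suffices to find drafts that end quickly in expectation.

**Lemma 3 (Truncation).** *Let $\Phi$ have depth $d$, and let $0<\eta\le\frac12$ and $T\ge1$. Suppose that, for every $n\ge1$, some draft of horizon $n$ certifies $\Phi^{+\eta}$ and satisfies $\mathbb E_h[\sigma-|h|]\le T$ at every node $h$. Then*
$$N(\mathcal M,\Phi)\le d\,\lceil2T\rceil\,\lceil\log_2(1/\eta)\rceil .$$

To build such drafts, we follow a policy for $\Phi^{+\varepsilon}$. We use a goal only when skipping it would expose the invariant to a risk greater than $\varepsilon/2$. While an invariant holds, its goal is then used at most $2/\varepsilon$ times in expectation. This factor is paid once per alternation.

**Lemma 4 (Short drafts).** *Let $\Phi$ have $k$ operators, depth $d$ and alternation $r$, and let $(\mathcal M,\Phi)$ have margin $\varepsilon$. Then the hypothesis of Lemma 3 holds with $\eta=\varepsilon/2$ and $T=3kd\tau(2/\varepsilon)^r$.*

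Both lemmas are proved in Appendix B. Together they give the following theorem.

**Theorem 1 (Upper bound).** *Let $\mathcal M$ be a finite MDP, and let $\Phi$ be a specification with $k$ operator occurrences, depth $d$ and alternation $r$. If $(\mathcal M,\Phi)$ has margin $\varepsilon$, then*
$$N(\mathcal M,\Phi)\le7kd^2\tau\,(2/\varepsilon)^r\,\lceil\log_2(2/\varepsilon)\rceil .$$

This is also a stopping criterion: if the algorithm exceeds the bound, the instance does not have margin $\varepsilon$.

For $r=0$, the logarithm is necessary. Take a state that loops with probability $\frac12$ and moves to each of two absorbing states $g,b$ with probability $\frac14$. For $\mathbb P_{\ge1/2-\varepsilon}[\mathbf G\neg b]$, the counter after $n$ iterations is $\frac12(1-2^{-n})$.

## 6 A Matching Lower Bound

Nesting Example 1 directly does not multiply the durations. A policy may abandon the innermost copy with probability about $\varepsilon$ each time that copy starts, and then remain on the safe cycle forever. By (L2), this also satisfies the enclosing invariants. We therefore add layers of invariants that make abandonment much less likely without increasing the alternation.

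### 6.1 The Construction

**Definition 4 (The ladder).** For $r\ge1$, the MDP $\mathcal M_r$ has states $o,o'$ of *level* 0, states $i^+,i^-$ of level $i$ for $1\le i\le r+1$, and a sink. The initial state is $o$.

- State $o$ leads to $o'$, and $o'$ leads to $1^+$ or $1^-$ with probability $\frac12$ each.
- At each level $1\le i\le r$, the action *down* leads to $o$. The action *up* leads to $(i+1)^+$ or $(i+1)^-$ with probability $\frac12$ each.
- Level $r+1$ leads to the sink.

Write $\ell_i=\{i^+,i^-\}$. For $(A,B)$ among $(o,o')$, $(o',\ell_1)$, $(\ell_i,\ell_{i+1})$ and $(\ell_i,o)$, define
$$\mathsf{Next}^{A,B}_q(\Psi)=\mathbb P_{\ge q}[(A\cup B)\triangleright(B\wedge\Psi)].$$
For these pairs, there is no transition from $A$ to $A$ and none from $B$ to $A\cup B$. At a history ending in $A$, the formula therefore says that, with probability at least $q$, the next history ends in $B$ and satisfies $\Psi$.

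Fix $0<\varepsilon\le2^{-9}$. The following formulas describe one climb of the ladder:
$$\begin{aligned}
C_{r+1}&=\top,\\
C_i&=\mathsf{Next}^{\ell_i,\ell_{i+1}}_{10\varepsilon}(C_{i+1})\wedge\mathsf{Next}^{\ell_i,o}_{1-12\varepsilon}(\top)\qquad(1\le i\le r),\\
C&=\mathsf{Next}^{o,o'}_{1-\varepsilon}\bigl(\mathsf{Next}^{o',\ell_1}_{1-\varepsilon}(C_1)\bigr).
\end{aligned}$$
For integers $a\ge0$, put $Z_0^a=C$. For $1\le i\le r$, put
$$\begin{aligned}
K_i^a&=\mathbb P_{\ge1-\varepsilon}\bigl[\neg(i+1)^-\triangleright\bigl(\ell_i\wedge\mathsf{Next}^{\ell_i,o}_{1-12\varepsilon}(Z_{i-1}^a)\bigr)\bigr],\\
R_i^0&=K_i^0,\\
R_i^{a+1}&=K_i^{a+1}\wedge\mathbb P_{\ge1/2-\varepsilon}\bigl[R_i^{a}\triangleright(i+1)^+\bigr],\\
Z_i^a&=Z_{i-1}^a\wedge R_i^a .
\end{aligned}$$
The formula $K_i^a$ requires a policy that risks climbing from level $i$ to restart all lower requirements when it goes down. The index $a$ counts the added layers, and $R_i^{a+1}$ implies $R_i^a$. Our specification is
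$$\Phi_{r,\varepsilon}=Z_r^{7r+3}.$$

**Lemma 5.** *The formula $\Phi_{r,\varepsilon}$ has alternation $r$, depth at most $10r+5$ and $O(r^2)$ distinct subformulas. The pair $(\mathcal M_r,\Phi_{r,\varepsilon})$ has margin $\varepsilon$.*

### 6.2 Faults Are Rare

Fix a policy. A *fault* is a history that ends in $o$ and violates $C$. A history is *regular* if none of its prefixes, itself included, is a fault.

**Lemma 6.** *At a regular history of level $1\le i\le r$, the policy plays up with probability in $[10\varepsilon,12\varepsilon]$. Every one-step extension of a regular history has conditional probability at least $5\varepsilon$.*

*Proof.* The formula $C$ holds at the last visit to $o$. Both continuations to level 1 have probability $\frac12$, so both satisfy $C_1$. Where $C_i$ holds, the probability of *up* lies in $[10\varepsilon,12\varepsilon]$. Each of the two upward extensions then has probability in $[5\varepsilon,6\varepsilon]$. Neither reaches the threshold $10\varepsilon$ alone, so both satisfy $C_{i+1}$. ∎

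For a history $h$ of level at most $i$, let $f_i(h)$ be the probability of a fault, at $h$ or later, before level $i+1$ is next entered. Put $f_i(h)=0$ at all other histories. The main estimate is the following.

**Lemma 7 (Amplification).** *Let $0\le i\le r$ and $a\ge0$. Under any policy, if $h$ ends in $o$ and satisfies $Z_i^a$, then*
$$f_i(h)\le\varepsilon^{(a-7i)/3}.$$

Lemmas 5 and 7 are proved in Appendix C.

**Theorem 2 (Lower bound).** *For every $r\ge1$ and $0<\varepsilon\le2^{-9}$, the instance $(\mathcal M_r,\Phi_{r,\varepsilon})$ has alternation $r$ and margin $\varepsilon$, and*
$$N(\mathcal M_r,\Phi_{r,\varepsilon})\ \ge\ \mathrm{ST}(\mathcal M_r,\Phi_{r,\varepsilon})\ \ge\ \tfrac12\,(12\varepsilon)^{-r}\ln(1/\varepsilon).$$

*Proof.* Let a policy satisfy $\Phi_{r,\varepsilon}$ and be deterministic from time $n$ on. Lemma 7 gives $f_r(o)\le\varepsilon$.

Since $C$ forces randomization, every history of length at least $n$ that ends in $o$ is a fault. By Lemma 6, from a regular visit to $o$ the run returns to $o$ with probability at least $1-(12\varepsilon)^r$. A fault occurs by the $n$-th return at the latest. Hence
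$$\varepsilon\ge f_r(o)\ge\bigl(1-(12\varepsilon)^r\bigr)^n\ge\exp\bigl(-2n(12\varepsilon)^r\bigr).$$
Lemmas 2 and 5 give the remaining claims. ∎

Because the bound concerns the settling time, it holds for every initialization whose counters are realized by deterministic policies. It does not apply to all synthesis algorithms: these instances have a memoryless randomized solution.

**Corollary 1 (Depth).** *Let $e(d)$ be the infimum of the $e\ge0$ such that, for every finite MDP and every formula shape of depth at most $d$, margin $\varepsilon$ implies $N=O(\varepsilon^{-e}\log(1/\varepsilon))$ uniformly in the thresholds. Then $e(1)=e(2)=0$, $e(3)=e(4)=1$, and*
$$\lfloor(d-5)/10\rfloor\le e(d)\le\lfloor(d-1)/2\rfloor .$$

*Proof.* Combine Theorem 1, Example 1, Lemma 5 and Theorem 2. ∎

## 7 One Observable Bit

The lower bound uses the fact that every one-step extension of a regular history has probability at least $5\varepsilon$. The policy has no rarer observable event in a single step on which to abandon its commitments. We now give it one.

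**Definition 5 (Flagged MDP).** The MDP $\mathcal M^\flat$ has states $S\times\{0,1\}$ and initial state $(s_0,0)$. An action consists of an action of $\mathcal M$, which moves the first component, and the next value of the second component, the *flag*. Labels ignore the flag.

**Theorem 3.**

1. *Let $\Phi$ have $k$ operator occurrences and depth $d$, and let $(\mathcal M,\Phi)$ have margin $\varepsilon$. Then, whatever the alternation,*
$$N(\mathcal M^\flat,\Phi)\le5kd\tau\,\varepsilon^{-1}\lceil\log_2(2/\varepsilon)\rceil,$$
*where $\tau$ is computed in $\mathcal M$.*
2. *For $0<\varepsilon\le2^{-9}$, we have $\mathrm{ST}(\mathcal M_1^\flat,\Phi_{1,\varepsilon})\ge1/(30\varepsilon)$.*

The proof is in Appendix D. The resulting policy satisfies $\Phi$ in $\mathcal M^\flat$, where the inner probabilities are also conditioned on the flag. We do not claim that it satisfies $\Phi$ once the flag is hidden.

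## 8 Conclusions

The termination theorem for CPCTL-VI can be sharpened to $O(\varepsilon^{-r}\log(1/\varepsilon))$ iterations under margin $\varepsilon$, and this dependence on $\varepsilon$ is optimal for every alternation $r$. Alternation-free formulas, including the one used in the experiments of [10], keep the geometric rate of classical value iteration. One observable bit reduces the worst-case exponent for the whole logic to one.

Two quantitative questions remain: the exact value of $e(d)$ for $d\ge5$, and whether the logarithm in Theorem 3 is needed.

## Appendix A: Auxiliary Lemmas

**Proof of Lemma 1.** Give rank 0 to the states outside $L$. Give rank $t+1$ to a still unranked state if each of its actions has a successor of rank at most $t$.

Every state that remains unranked has an action whose successors are all unranked. Playing such actions sustains $L$. From a state of positive rank, under any policy, the rank decreases in the next step with probability at least $p_{\min}$. Ranks are at most $|S|-1$, which gives the second claim. Applying it to successive blocks of $|S|$ states gives the third. ∎

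**Proof of Lemma 2.** Without pruning, the vectors at $s_0$ after $n$ iterations are the root counters of the plans whose leaves all have length $n$. These counters are upper semicontinuous functions on a compact set of choices, so each vector is dominated by a maximal one. Since (1) is monotone, pruning does not change the maximal vectors.

Next, consider a leaf $h$ of a plan with $|h|<n$, and let $J'=\{j:L_j\supseteq L_{J(h)}\}$. This set contains $J(h)$, is closed under invariant children, and satisfies $L_{J'}=L_{J(h)}$. Extend the tree below $h$ to length $n$ by a sustaining policy, and label the new leaves by $J'$. By backward induction, all counters in $J'$ equal one throughout the new subtree. By monotonicity, the extended plan certifies whatever the original plan did. This proves the equivalence.

Finally, take a plan of horizon $n$ that certifies $\Phi$. After each leaf $h$, play a deterministic policy that sustains $L_{J(h)}$. By (L2), the counters at the leaves are lower bounds on the true probabilities. The true probabilities satisfy (1) with "true" in place of "certified". By backward induction, all counters are lower bounds and all certified formulas are true. ∎

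## Appendix B: Proof of the Upper Bound

Call a branch of a draft, from a node $h$ to a leaf, *successful for $j$* in either of two cases:

- $\Gamma_j$ is certified at some inner node of the branch, and $\Lambda_j$ is certified up to and including that node;
- $\Lambda_j$ is certified at all inner nodes of the branch, and $j$ belongs to the set at the leaf.

By (1), $\nu_j(h)$ is the probability of a successful branch from $h$.

### B.1 Proof of Lemma 3

Let $m=\lceil2T\rceil\lceil\log_2(1/\eta)\rceil$, and take the given draft of horizon $n=dm$. Markov's inequality, applied to successive blocks of $\lceil2T\rceil$ steps, gives
$$\Pr_h(\sigma\ge|h|+m)\le\eta\qquad\text{at every node }h.\tag{2}$$
Turn the draft into a plan by labeling all leaves of length $n$ with $\emptyset$. Let $\nu$ be the counters of the draft for $\Phi^{+\eta}$, and let $\nu'$ be those of the plan for $\Phi$. We prove by induction on the depth $e$ of $\Phi_j$ that
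$$\nu'_j(h)\ge\nu_j(h)-\eta\qquad\text{whenever }|h|\le n-em.\tag{3}$$

Consider a node of length at most $n-(e-1)m$. If the draft certifies $\Lambda_j^{+\eta}$ there, then the plan certifies $\Lambda_j$, and likewise for $\Gamma_j$. For $e=1$ these formulas contain only literals. For $e>1$ this follows from the induction hypothesis.

Now let $|h|\le n-em$. A branch from $h$ that ends before time $|h|+m$ contains only such nodes, and its leaf has not been relabeled. If it is successful for $j$ in the draft, it is therefore successful in the plan. With (2), this proves (3).

Applying (3) at the root shows that the plan certifies $\Phi$. Lemma 2 concludes the proof. ∎

### B.2 Proof of Lemma 4

Fix a policy satisfying $\Phi^{+\varepsilon}$, put $\eta=\varepsilon/2$, and fix a horizon $n$. Let $I_j$ be the set of histories satisfying $\Lambda_j^{+\varepsilon}$, and let $q_j(h)=\Pr_h(\varphi_j^{+\varepsilon})$.

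**Step 1: choosing where to use goals.** For each $j$, define numbers $w_j(h)$ and a set $D_j\subseteq I_j$ by backward induction on $|h|\le n$.

- If $h\notin I_j$, put $w_j(h)=0$.
- If $h\in I_j$ and $|h|=n$, put $w_j(h)=1$.
- Otherwise, let $\bar w$ be the expectation of $w_j$ at the next history. If $h\models\Gamma_j^{+\varepsilon}$ and $\bar w<1-\eta$, put $h$ in $D_j$ and set $w_j(h)=1$. If not, set $w_j(h)=\bar w$.

We have $w_j\ge1-\eta$ wherever both the raised invariant and the raised goal hold. Backward induction then gives
$$w_j(h)\ge q_j(h)-\eta.\tag{4}$$

Also, $1-w_j(h)$ is the probability that the run from $h$ leaves $I_j$ by time $n$, before meeting $D_j$. After each visit to $D_j$, the run thus leaves $I_j$ before returning to $D_j$ with probability greater than $\eta$. So, from every history,
$$\mathbb E[\text{number of visits to }D_j\text{ before leaving }I_j]\le1/\eta.\tag{5}$$

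**Step 2: the draft.** Define the set $\mathcal A(h)$ of *active* operators by induction on $|h|$, parents first. Operator $j$ is active at $h$ if $h\in I_j$ and at least one of the following holds:

- **(A1)** $|h|=0$ and $j$ is top-level.
- **(A2)** $h=h's$, with $j\in\mathcal A(h')$ and $h'\notin D_j$.
- **(A3)** $j$ is an invariant child of some $i\in\mathcal A(h)$.
- **(A4)** $j$ is a goal child of some $i\in\mathcal A(h)$, and $h\in D_i$.

In cases (A1), (A3) and (A4), the formula $\Phi_j^{+\varepsilon}$ holds at $h$. The condition $h\in I_j$ is then automatic, and (4) gives
$$w_j(h)\ge p_j+\eta.\tag{6}$$

Stop at the first history $h$ from whose last state $L_{\mathcal A(h)}$ is sustainable, or at time $n$. Label each leaf $h$ by $\mathcal A(h)$. Let $\nu$ be the counters of this draft for $\Phi^{+\eta}$.

We claim that $\nu_j(h)\ge w_j(h)$ for all $j\in\mathcal A(h)$. At leaves the left side is one. At an inner node, use backward induction, children first. By (A3) and (6), $\Lambda_j^{+\eta}$ is certified. There are two cases.

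- If $h\in D_j$, then (A4) and (6) show that $\Gamma_j^{+\eta}$ is certified, so $\nu_j(h)=1$.
- If $h\notin D_j$, then at each next history either $j$ is active or $w_j=0$. Thus $\nu_j(h)\ge\mathbb E_h[\nu_j(hs)]\ge\mathbb E_h[w_j(hs)]=w_j(h)$.

By (A1) and (6), the draft certifies $\Phi^{+\eta}$.

**Step 3: counting changes of the active set.** Fix a node $h$ and consider the run from $h$ up to time $n$. A *spell* of $j$ is a maximal time interval during which $j$ is active. A *release* of $j$ is a time at which $j$ is active and the history lies in $D_j$. Let $X_j$ and $Y_j$ count the spells and releases of $j$.

- If $j$ is top-level, then $X_j,Y_j\le1$.
- If $j$ is a goal child of $i$, then $X_j,Y_j\le1+Y_i$. Indeed, after a release of $j$ or the end of a spell, only (A4) can activate $j$ again.
- If $j$ is an invariant child of $i$, then $j$ is active whenever $i$ is. Every spell of $j$ that starts after $h$ therefore starts together with a spell of $i$, so $X_j\le1+X_i$. Each spell of $j$ starts at a stopping time and stays in $I_j$, so (5) gives $\mathbb E_hY_j\le\mathbb E_hX_j/\eta$.

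Let $e_j$ and $r_j$ be the numbers of operators and of alternations on the branch from the top level down to $j$, inclusive. Induction down the forest gives
$$\mathbb E_hX_j\le e_j\eta^{-r_j},\qquad
\mathbb E_hY_j\le\begin{cases}e_j\eta^{-r_j-1}&\text{if }j\text{ is an invariant child},\\ e_j\eta^{-r_j}&\text{otherwise.}\end{cases}$$
Here we use that a goal child of an invariant child has one more alternation than its parent. In all other cases the two numbers are equal.

The run splits into at most $1+2\sum_jX_j$ maximal intervals on which $\mathcal A$ is constant. The expected number of these intervals is at most $3kd\eta^{-r}$.

Each interval starts at a stopping time. During it, and before $\sigma$, the state lies in $L_{\mathcal A}$ by (L1), but $L_{\mathcal A}$ is not sustainable from it. By Lemma 1, each interval contributes at most $\tau$ to $\sigma-|h|$ in conditional expectation. Hence $\mathbb E_h[\sigma-|h|]\le3kd\tau\eta^{-r}$. ∎

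## Appendix C: Proof of the Lower Bound

### C.1 Proof of Lemma 5

**Syntax.** The count of distinct subformulas follows from the definitions. The formula $C$ has depth $r+2$. By induction, $R_i^a$ and $Z_i^a$ have depth at most $r+2+2i+a$, which gives the bound $10r+5$.

Only the operators with threshold $\frac12-\varepsilon$ have invariant children, and they have no goal children. The middle operator of every alternation is therefore some $K_i^a$. A branch contains at most one such operator for each $i$, so the alternation is at most $r$. Conversely, for $a\ge1$, one can pass from $Z_i^a$ through $K_i^{a-1}$ to $Z_{i-1}^{a-1}$ with one alternation. Repeating this $r$ times shows equality.

**Margin.** Play *up* with probability $11\varepsilon$ at all levels $1,\dots,r$, and read all thresholds as raised by $\varepsilon$. Then $C_i$ holds at level $i$, and $C$ holds at $o$.

Suppose that $Z_{i-1}^a$ holds at $o$ for every $a$. The goal of $K_i^a$ then holds at level $i$. Since $(i+1)^-$ is entered only from level $i$, the formula $K_i^a$ holds at every state except $(i+1)^-$.

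By induction on $a$, $R_i^a$ holds at $(i+1)^+$ and at all levels up to $i$. Indeed, from those levels the run almost surely reaches level $i+1$, and it first does so at $(i+1)^+$ with probability $\frac12$. Hence $Z_i^a$ holds at $o$ for every $a$. ∎

### C.2 Proof of Lemma 7

Put $\theta=\varepsilon^{1/3}\le\frac18$. We use induction on $i$. For $i=0$, the history $h$ is not a fault, and $o$ is not revisited before level 1. So $f_0(h)=0$.

Let $i\ge1$. Truth and probabilities at a history depend only on the continuation of the policy. We may therefore assume that the history in the statement is the initial history $o$. Throughout, runs are stopped when they enter level $i+1$. Write
$$\beta_b=\theta^{\,b-7i+7}$$
for the bound that the induction hypothesis gives for $Z_{i-1}^b$.

An *excursion* is a maximal part of the run spent below level $i$. Every excursion except the initial one is *launched* from a history $g$ of level $i$, and starts at $go$.

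**Claim 1.** *If a regular history $g$ of level $i$ satisfies $R_i^b$, then $f_{i-1}(go)\le\beta_b$. From any history, the expected number of regular histories of level $i$ that the run meets is at most $1/(10\varepsilon)$.*

By Lemma 6, the state $(i+1)^-$ follows $g$ with probability at least $5\varepsilon$. So $K_i^b$ can hold at $g$ only if its goal holds there. This forces $go\models Z_{i-1}^b$, and the induction hypothesis applies. The second statement holds because the run stops after each such history with probability at least $10\varepsilon$. This proves Claim 1.

Call a history $h$ an *alarm* if $f_{i-1}(h)>\varepsilon$. Alarms lie in excursions, and every fault is an alarm. Conditioning on the first alarm of an excursion that starts at $h$ gives
$$\Pr_h(\text{the excursion contains an alarm})\le f_{i-1}(h)/\varepsilon.\tag{7}$$
Call a history *calm* if it has not entered level $i+1$ and none of its prefixes, itself included, is an alarm. Calm histories are regular.

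**Claim 2.** *Let $b\ge7i-1$, and let $h$ be calm with $h\models R_i^{b+1}$. The probability of reaching, from $h$, a calm history that violates $R_i^b$ is at most $4\varepsilon$. In particular, every calm one-step extension of $h$ satisfies $R_i^b$.*

Follow the run from $h$ until the first history that

1. has level $i+1$, or
2. has level at most $i$ and violates $R_i^b$, or
3. is a fault and satisfies $R_i^b$.

Let $x_1,x_2,x_3$ be the probabilities of these outcomes. They sum to one, because each climb from a regular visit to $o$ reaches level $i+1$ with probability at least $(10\varepsilon)^i$.

In outcome 1, the states $(i+1)^+$ and $(i+1)^-$ are equally likely, and $R_i^b$ fails at the latter. In outcome 2, the path formula $R_i^b\triangleright(i+1)^+$ fails. Since $h\models R_i^{b+1}$,
$$\tfrac12-\varepsilon\le\tfrac12x_1+x_3,\qquad\text{that is,}\qquad x_2\le2\varepsilon+x_3 .$$

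In outcome 3, the fault lies either in the excursion in progress at $h$, or in one launched from a regular history that satisfies $R_i^b$. We have $\beta_b\le\theta^6=\varepsilon^2$. Calmness and Claim 1 give
$$x_3\le f_{i-1}(h)+\frac{\beta_b}{10\varepsilon}\le2\varepsilon .$$
Thus $x_2\le4\varepsilon$. Every run that reaches a calm history violating $R_i^b$ has outcome 2, which proves the first statement. The second follows because each one-step extension has probability at least $5\varepsilon$. This proves Claim 2.

**A recurrence.** For a calm history $h$, consider the event that an alarm occurs, and that the first one lies in an excursion launched from $h$ or later. Let $W_b$ be the supremum of its probability from $h$, over all calm $h\models R_i^b$, with $\sup\emptyset=0$. We show that
$$W_b\le\tfrac1{10}\theta^{\,b-7i}+4\theta^3W_{b-2}\qquad(b>7i).\tag{8}$$

Fix such a history $h$. On the event in question, let $g$ be the history that launches the excursion of the first alarm. Then $g$ is calm. We distinguish two cases.

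*Case 1: $g\models R_i^{b-1}$.* By Claim 1 and (7), this case has probability at most
$$\frac1{10\varepsilon}\cdot\frac{\beta_{b-1}}{\varepsilon}=\tfrac1{10}\theta^{\,b-7i}.$$

*Case 2: $g\not\models R_i^{b-1}$.* Let $h'$ be the first history on the run from $h$ to $g$ that violates $R_i^{b-1}$. It is calm, and $h'\ne h$ because $R_i^b$ implies $R_i^{b-1}$. By Claim 2, such an $h'$ is reached with probability at most $4\varepsilon=4\theta^3$.

The predecessor of $h'$ is calm and satisfies $R_i^{b-1}$. Since $b-2\ge7i-1$, Claim 2 also gives $h'\models R_i^{b-2}$. The excursion of the first alarm is launched from $h'$ or later, which has conditional probability at most $W_{b-2}$. This proves (8).

**Solving the recurrence.** The bound $W_b\le\theta^{b-7i}$ is trivial for $b\le7i$. As $4\theta\le\frac12$, induction with (8) gives
$$W_b\le\bigl(\tfrac1{10}+\tfrac12\bigr)\theta^{\,b-7i}\qquad(b>7i).$$

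The lemma is trivial for $a\le7i$, so let $a>7i$. Since $o\models Z_{i-1}^a$, inequality (7) shows that the initial excursion contains an alarm with probability at most $\beta_a/\varepsilon=\theta^{a-7i+4}<1$. In particular, $o$ is calm. It also satisfies $R_i^a$. Every fault is an alarm, so
$$f_i(o)\le\theta^{\,a-7i+4}+W_a\le\bigl(\theta^4+\tfrac35\bigr)\theta^{\,a-7i}\le\theta^{\,a-7i}.$$
This is the required bound. ∎

## Appendix D: Proof of Theorem 3

### D.1 The Upper Bound

Fix a policy $\pi$ of $\mathcal M$ satisfying $\Phi^{+\varepsilon}$. Put $\eta=\varepsilon/2$, $\lambda=\eta/(k\tau)$ and $q_j(h)=\Pr_h(\varphi_j^{+\varepsilon})$.

For a history $h$ of $\mathcal M$, consider the first $|S|$ states of the run of $\pi$ from $h$, counting the current state. Let $J(h)$ consist of those $j$ for which, with probability less than $\rho/k$, one of these states lies outside $L_j$. By the union bound and Lemma 1, $L_{J(h)}$ is sustainable from the last state of $h$.

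Define a draft of horizon $n$ in $\mathcal M^\flat$ as follows. Follow $\pi$, and at each step raise the flag independently with probability $\lambda$. Stop when the flag is raised, or at time $n$. Label a leaf of length less than $n$ by $J(h)$, where $h$ is the underlying history of $\mathcal M$. Label the leaves of length $n$ by all operators. Inner nodes can be identified with histories of $\mathcal M$, and the expected remaining length is always at most $1/\lambda$.

We show, children first, that the counters for $\Phi^{+\eta}$ satisfy
$$\nu_j(h)\ge q_j(h)-\eta\qquad\text{at every inner node }h.\tag{9}$$
By the induction hypothesis, $\Lambda_j^{+\eta}$ is certified at every inner node where $\Lambda_j^{+\varepsilon}$ holds under $\pi$. The same is true for $\Gamma_j$.

Sample an infinite run of $\pi$ from $h$, with histories $h_t$, and independently sample the time at which the flag is raised. Call a time $t>|h|$ *risky* if the states at times $|h|,\dots,t$ all lie in $L_j$ and $j\notin J(h_t)$. By (L1), a run that satisfies $\varphi_j^{+\varepsilon}$ yields a successful branch unless the flag is raised at a risky time.

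Let $\zeta\ge|h|$ be the first time at which the state is outside $L_j$. Given the history up to a risky time $t$, the event $t<\zeta<t+|S|$ has probability at least $\rho/k$. Therefore
$$\frac\rho k\,\mathbb E_h[\text{number of risky times}]\le\sum_t\Pr_h(t<\zeta<t+|S|)\le|S|.$$
So there are at most $k\tau$ risky times in expectation. Independently of the run, the flag is first raised at any given time with probability at most $\lambda$. The loss is thus at most $\lambda k\tau=\eta$, which proves (9).

The draft therefore certifies $\Phi^{+\eta}$. Lemma 3, with $T=1/\lambda=2k\tau/\varepsilon$, gives the stated bound. ∎

### D.2 The Lower Bound

Let a policy of $\mathcal M_1^\flat$ satisfy $\Phi_{1,\varepsilon}$ and be deterministic from time $n$ on. Initially it satisfies $C$ and $R_1^1$, so
$$\Pr(K_1^0\triangleright2^+)\ge\tfrac12-\varepsilon.\tag{10}$$
The $\mathsf{Next}$ formulas keep their meaning in the flagged MDP.

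From a visit to $o$ that satisfies $C$, the run arrives at level 1 satisfying $C_1$ with probability at least $1-2\varepsilon$. There, the state $2^-$ follows with probability at least $5\varepsilon$. So either $K_1^0$ fails, or its goal holds. In the latter case, with probability at least $1-12\varepsilon$, the next history ends in $o$ and satisfies $C$.

Thus, except with probability $14\varepsilon$, such a round either violates $K_1^0$ before level 2 or returns to $o$ satisfying $C$. No history of length at least $n$ that ends in $o$ satisfies $C$. Hence $K_1^0$ is violated before level 2 with probability at least $1-14\varepsilon n$. By (10), $14\varepsilon n\ge\frac12-\varepsilon$, and so $n\ge1/(30\varepsilon)$. ∎
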